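\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{No Free Lunch for Nonreversible Subsampling MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampling Markov chain Monte Carlo (MCMC) algorithms read a small random batch of data at each step, and many of them rely on momentum or other auxiliary variables for speed. Building on \cite{PSZ,JPS}, this paper shows that one reversible algorithm, a Gibbs sampler on Poisson batches, is optimal up to a constant. For every model with bounded log-likelihood, every dataset and every observable, its asymptotic variance per data access is at most $4$ times that of any chain that uses Poisson batches, has finite memory and stays exact when the data are reweighted. A second lower bound needs no boundedness, allows batches of fixed size, and is stable under small bias. No convexity, smoothness or large-sample limit is assumed. As an application, we find the optimal cost of choosing between two $k$-parameter models with $n$ data points and batches of size $m$. For $k\geq3$ it is of order $n(n/m)^{k/2-1}$ data accesses per effective sample, against $O(n)$ for full-data Metropolis.
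\end{abstract}

\section{Introduction}

A step of a standard MCMC algorithm evaluates the likelihood of all $n$ data points. Subsampling algorithms try to save this work by reading a random batch of $m\ll n$ points. There are now many such algorithms \cite{WT,CFG,MA,BFR,ZD,ZCD}, which differ in their use of momentum, stored batches and accept/reject steps. The goal of this paper is to determine how efficient the best possible one is on a given posterior.

The main result, Theorem \ref{ThmOpt}, answers this up to a factor of $4$. Consider any chain, reversible or not, that sees the data through Poisson batches and whose auxiliary variables can be put in equilibrium using one further batch. Suppose that it remains exact when the data are reweighted. Appendix \ref{AppCarlson} shows that this is automatic if the batches are not much larger than the dataset and the same update rule is exact for every dataset. If the log-likelihoods are bounded, then a reversible Gibbs sampler built from the Poisson variables of Zhang and De Sa \cite{ZD} has at most $4$ times the asymptotic variance of this chain, per data access. Like Peskun's ordering \cite{Peskun}, the comparison holds separately for each target and each observable. Theorem \ref{ThmGen} gives the analogous lower bound for unbounded models and batches of fixed size. Theorem \ref{ThmApprox} treats biased algorithms such as stochastic gradient Langevin dynamics (SGLD).

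Our starting point is the work of Pillai, Smith and Zaman \cite{PSZ} and of Johndrow, Pillai and Smith \cite{JPS}, and we address two questions that they leave open. The first is whether nonreversible chains escape the known limits. In \cite{JPS} these chains are measured by a pseudo-spectral gap, which gives no lower bound on the Monte Carlo variance, while \cite{PSZ} treats SGLD on one-dimensional exponential families. The question matters because nonreversibility can replace a mixing time by its square root \cite{DHN,CLP}. We show that the subsampling chains above make no such gain over the Gibbs sampler.

The second question is what can be said beyond cost linear in $n$, which is where both papers stop. Our bounds follow the difficulty of the particular posterior, however large it is. Theorem \ref{ThmChoice} exhibits a fixed, well-specified model choice problem in which the best exact chain with bounded batch size and memory costs order $n^{k/2}$ data accesses per effective sample. Full-data Metropolis costs $O(n)$, so small batches do polynomial harm.

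We briefly recall the other earlier work. The costs of SGLD and of its full-data version are compared in \cite{Nag,Majka}. Oracle lower bounds for stochastic gradient sampling \cite{CBL,CCDR,OW} apply to all algorithms, but concern the worst target in a class of log-concave distributions. The closest optimality result is that of Zhang, Cooper and De Sa \cite{ZCD}. They prove a sharp worst-case bound on the batch size of stateless exact Metropolis--Hastings steps, and name stateful algorithms as a possible way to do better. Peskun orderings for nonreversible chains are developed in \cite{AL}, for chains that are reversible up to an involution. We assume no such structure.

The technical idea begins with an observation of \cite{PSZ}, who adapt a method of Chatterjee \cite{Chat}: biasing the choice of batches gives the same algorithm for a weighted posterior. They use one perturbation, applied to a whole run. We apply \textit{all} small perturbations to a \textit{single} step and take linear combinations, as in Barankin's bound for unbiased estimators \cite{Bar}. This yields a sector condition in the sense of \cite{KLO}, akin to the fluctuation--response inequalities of \cite{DS}. The main new point is that the quadratic form which appears is controlled by an explicit Gibbs sampler, and that this sampler is itself an exact subsampling algorithm.

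\section{Notation and Generic Bounds}

We define the class of algorithms and then prove two bounds that hold throughout the class.

\subsection{Basic Notation}

Fix a Polish parameter space $\Theta$, a prior $p$ and data $X_1,\ldots,X_n$. Write $\ell_i(\theta)=\log p(X_i\mid\theta)\in\R$ and $\ell=(\ell_1,\ldots,\ell_n)$. We are free to add a constant to each $\ell_i$. The posterior is $\pi(d\theta)\propto e^{\sum_i\ell_i(\theta)}p(d\theta)$. For $v\in(-1,\infty)^n$ with $Z_v=\pi(e^{v\cdot\ell})<\infty$, let
\[
\pi_v(d\theta)=Z_v^{-1}e^{v\cdot\ell(\theta)}\pi(d\theta).
\]
This is the posterior in which $X_i$ has weight $1+v_i$. We write $|\cdot|$ for the Euclidean norm and $\mathbf 1^\perp=\{v:\sum_iv_i=0\}$. An \textit{epoch} is $n$ data accesses.

\subsection{Subsampling Chains and Their Memory}

We allow two kinds of random batch $E$. A \textit{fixed batch} of size $m$ is a list of $m$ independent uniform indices. In a \textit{Poisson batch} of size $m$, each index appears an independent $\mathrm{Poisson}(m/n)$ number of times.

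A \textit{subsampling chain with batch size $m$ and memory $M$} has states $z=(\theta,r)$, where $r$ lies in an auxiliary Polish space. It is given by two measurable maps:
\begin{equation}\label{EqChain}
z_t=F(z_{t-1},E_t,U_t)\quad(t\geq1),\qquad\qquad r_0=F_0(\theta_0,E_0,U_0).
\end{equation}
Here $E_1,E_2,\ldots$ are batches of size $m$, and $E_0$ is a batch of the same kind of size $M\geq0$. The $U_t$ are uniform on $[0,1]$, and all of these inputs are independent.

The map $F$ is the forward mapping of \cite{PSZ}. We call its kernel $K$, and write $\delta=m/n$ for the cost of a step in epochs. The map $F_0$ never has to be run. It describes the intended equilibrium of the auxiliary variable, and $M$ measures how much that variable knows about the data. Let $\Pi$ be the law of $(\theta_0,r_0)$ when $\theta_0\sim\pi$.

\begin{example}
SGLD \cite{WT} has $M=0$. So does stochastic gradient Hamiltonian Monte Carlo \cite{CFG}, since the intended law of the momentum does not involve the data. The subsampled Zig-Zag process \cite{BFR} with a constant thinning bound, observed on a time grid, has Poisson batches and $M=0$.

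If $0\leq\ell_i\leq b$, a pseudo-marginal chain can use the likelihood estimate $\prod_i(1+\ell_i(\theta)/a)^{r_i}$ with $r_i\sim\mathrm{Poisson}(a)$. In equilibrium $r_i\mid\theta\sim\mathrm{Poisson}(a+\ell_i(\theta))$. These counts can be obtained by thinning, so $M=n(a+b)$, however slowly they are refreshed.
\end{example}

Let $(z_t)_{t\in\mathbb Z}$ be a stationary version of the chain. For a square-integrable function $\hat f$ of the state and $\lambda>0$, set
\[
\V_\lambda(\hat f)=\delta\sum_{t\in\mathbb Z}e^{-\lambda\delta|t|}\Cov\bigl(\hat f(z_0),\hat f(z_t)\bigr),\qquad \V(\hat f)=\liminf_{\lambda\downarrow0}\V_\lambda(\hat f).
\]
If the usual asymptotic variance $\sigma^2$ of the ergodic average exists, then $\V=\delta\sigma^2$. Thus $\V$ is the \textit{asymptotic variance per epoch}. We will not need to assume ergodicity.

\subsection{Perturbations of the Batch Distribution}

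In a \textit{$v$-weighted} fixed batch, each draw equals $i$ with probability $(1+v_i)/n$. This requires $v\in\mathbf 1^\perp$. In a $v$-weighted Poisson batch, the count of $i$ has mean $(1+v_i)m/n$. In both cases the likelihood ratio against the unweighted batch is
\[
\Lambda_v(E)=e^{-(m/n)\sum_iv_i}\prod_{i\in E}(1+v_i),
\]
where the product respects multiplicity. For $E_0$ we replace $m$ by $M$. Direct calculation gives
\begin{equation}\label{EqChi}
\E[\Lambda_v(E)\Lambda_w(E)]=\chi_m(v\cdot w),\qquad
\chi_m(x)=\begin{cases}(1+x/n)^m&\text{(fixed)},\\ e^{mx/n}&\text{(Poisson)}.\end{cases}
\end{equation}

Let $K_v$ and $\Pi_v$ be defined by the same maps \eqref{EqChain}, with $v$-weighted batches and $\theta_0\sim\pi_v$. Fix a linear subspace $H\subset\R^n$, with $H\subset\mathbf 1^\perp$ in the case of fixed batches. Our notion of an exact algorithm is the following.

\begin{assumption}\label{AsExact}
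There is a neighborhood $\mathcal N$ of $0$ in $H$ such that $\pi(e^{2v\cdot\ell})<\infty$ and $\Pi_vK_v=\Pi_v$ for all $v\in\mathcal N$.
\end{assumption}

This says that a point which is read more often is treated as having more weight. See Appendix \ref{AppCarlson} for a derivation from ordinary exactness. Under this assumption, $\V$ is computed with $z_0\sim\Pi$.

We call $\hat f\in L^2(\Pi)$ an \textit{estimator} of $f\in L^2(\pi)$ if $\Pi_v(\hat f)=\pi_v(f)$ for all $v\in\mathcal N$. The usual choice is $\hat f(z)=f(\theta)$, but the definition also lets a chain use its auxiliary variables to reduce variance.

For biased algorithms we use a weaker condition.

\begin{assumption}\label{AsApprox}
For some $\epsilon\in(0,1]$ and every $v\in H$ with $|v|\leq\frac12$ and $Z_v<\infty$, the kernel $K_v$ has an invariant law $\rho_v$ with $\|\rho_v-\Pi_v\|_{\mathrm{TV}}\leq\epsilon$.
\end{assumption}

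Under this assumption, $\V_\lambda$ is computed with $z_0\sim\rho_0$. If $K$ is SGLD, then $K_v$ is SGLD with unbiased gradients for $\pi_v$ \cite[Lemma 1]{PSZ}. So the assumption asks for small bias at the posterior and at its close neighbors.

\begin{remark}[Control Variates]
An algorithm with fixed control variates $q_i$ subsamples the residuals $\ell_i-q_i$. Our general results apply to it after replacing $\ell_i$ by $\ell_i-q_i$ and $p$ by $e^{\sum_iq_i}p$, in the assumptions as well as the conclusions.
\end{remark}

\subsection{Generic Bounds}

Throughout, $s$ is any number with
\begin{equation}\label{EqS}
s\geq(m+2M)/n.
\end{equation}
A \textit{test function} is a finite sum $G=\sum_jc_je^{v_j\cdot\ell}$ with $c_j\in\R$, $v_j\in H\cap(-1,\infty)^n$ and $\pi(e^{2v_j\cdot\ell})<\infty$. We regard the list $(c_j,v_j)$ as part of $G$. For an entire function $\psi$ with real Taylor coefficients, put
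\[
[\psi]_G=\sum_{j,l}c_jc_l\,\pi\bigl(e^{(v_j+v_l)\cdot\ell}\bigr)\,\psi(v_j\cdot v_l).
\]
For each integer $q\geq0$,
\[
[x^q]_G=\pi\Bigl(\bigl|\textstyle\sum_jc_je^{v_j\cdot\ell}\,v_j^{\otimes q}\bigr|^2\Bigr)\geq0,
\]
so $[\psi]_G$ is nondecreasing in each Taylor coefficient of $\psi$. Define
\[
\En_s(G)=\bigl[(e^{sx}-1)/s\bigr]_G,\qquad B_\lambda(G)=(1+\lambda s)\,\En_s(G)+\tfrac\lambda2\Var_\pi(G).
\]
Finally, with $z_0\sim\Pi$ generated as in \eqref{EqChain}, let
\[
R_v(z_0)=\E\bigl[e^{v\cdot\ell(\theta_0)}\Lambda_v(E_0)\mid z_0\bigr],\qquad\text{so that}\quad R_v\Pi=Z_v\Pi_v.
\]

The first bound limits the information in one batch.

\begin{lemma}\label{LemInfo}
Let $z_0\sim\Pi$, and set
\[
\hat G=\sum_jc_jR_{v_j},\qquad D=\sum_jc_jR_{v_j}(z_0)\bigl(\Lambda_{v_j}(E_1)-1\bigr).
\]
Then $\delta^{-1}\E[D^2]+\frac\lambda2\Var_\Pi(\hat G)\leq B_\lambda(G)$.
\end{lemma}

\begin{proof}
The variable $D$ is the conditional expectation, given $(z_0,E_1)$, of
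\[
\sum_jc_je^{v_j\cdot\ell(\theta_0)}\Lambda_{v_j}(E_0)\bigl(\Lambda_{v_j}(E_1)-1\bigr).
\]
Jensen's inequality and \eqref{EqChi} give $\E[D^2]\leq[\chi_M(\chi_m-1)]_G$. For both kinds of batch, $\chi_M(\chi_m-1)$ vanishes at $0$, and its coefficient of $x^q$ is at most
\[
\frac{(M+m)^q-M^q}{n^q\,q!}\leq\frac{m(m+2M)^{q-1}}{n^q\,q!}\leq\delta\,\frac{s^{q-1}}{q!}.
\]
Hence $\E[D^2]\leq\delta\En_s(G)$. Similarly, since $\Pi(\hat G)=\pi(G)$,
\[
\Var_\Pi(\hat G)\leq\Var_\pi(G)+[\chi_M-1]_G\leq\Var_\pi(G)+s\En_s(G).\qedhere
\]
\end{proof}

The second bound takes the place of reversibility. Let $\rho$ be any invariant law of $K$, let $z_0\sim\rho$, and define
\[
T_vS(z_1)=\E[S(z_0)\Lambda_v(E_1)\mid z_1],\qquad\text{so that}\quad(T_vS)\rho=(S\rho)K_v.
\]

\begin{lemma}\label{LemSector}
Let $S_j\in L^2(\rho)$, and set
\[
\hat G=\sum_jc_jS_j,\quad D=\sum_jc_jS_j(z_0)\bigl(\Lambda_{v_j}(E_1)-1\bigr),\quad \eta=\sum_jc_j(T_{v_j}S_j-S_j).
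\]
Then for all $\hat f\in L^2(\rho)$ and $\lambda>0$, with norms taken in $L^2(\rho)$,
\[
|\Cov_\rho(\hat f,\hat G)|\leq\V_\lambda(\hat f)^{1/2}\Bigl(\delta^{-1}\E[D^2]+\tfrac\lambda2\Var_\rho(\hat G)\Bigr)^{1/2}+\frac{\|\eta\|\,\|\hat f\|}{1-e^{-\lambda\delta}}.
\]
\end{lemma}

\begin{proof}
We may assume that $\rho(\hat f)=0$. Let $\beta=e^{-\lambda\delta}$ and $u=\sum_{t\geq0}\beta^tK^t\hat f$. Then $\hat f=u-\beta Ku$, $\rho(u)=0$ and $\|u\|\leq\|\hat f\|/(1-\beta)$. Put $\Delta=u(z_1)-Ku(z_0)$, so that $\E[\Delta^2]=\|u\|^2-\|Ku\|^2$. We have
\begin{equation}\label{EqVarId}
\delta^{-1}\V_\lambda(\hat f)=\langle\hat f,2u-\hat f\rangle=\|u\|^2-\beta^2\|Ku\|^2=\E[\Delta^2]+(1-\beta^2)\|Ku\|^2.
\end{equation}
The definition of $T_v$ gives $\langle\hat G+\eta,u\rangle=\langle\hat G,Ku\rangle+\E[Du(z_1)]$. Since $\E[D\mid z_0]=0$, the last term equals $\E[D\Delta]$. Writing $\hat f=(u-Ku)+(1-\beta)Ku$, we obtain
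\[
\langle\hat G,\hat f\rangle=\E[D\Delta]+(1-\beta)\Cov_\rho(\hat G,Ku)-\langle\eta,u\rangle.
\]
By Cauchy--Schwarz and \eqref{EqVarId}, the sum of the first two terms has square at most
\[
\Bigl(\E[D^2]+\frac{1-\beta}{1+\beta}\Var_\rho(\hat G)\Bigr)\,\delta^{-1}\V_\lambda(\hat f).
\]
The result follows because $(1-\beta)/(1+\beta)=\tanh(\lambda\delta/2)\leq\lambda\delta/2$.
\end{proof}

\section{Comparison of Subsampling Chains with Reversible Gibbs Samplers}

We construct the two reversible chains that serve as benchmarks, prove the main results, and then give an application.

\subsection{Construction of the Gibbs Samplers}

Let $\theta\sim\pi$ and let $Y$ be a noisy observation of $\theta$. The associated Gibbs sampler draws $Y$ given $\theta$, and then a new $\theta$ given $Y$. Its kernel $f\mapsto\E[\E[f(\theta)\mid Y]\mid\theta]$ is self-adjoint and positive semidefinite on $L^2(\pi)$. We use two choices of $Y$.

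\paragraph{The Poisson sampler $Q_s$.} Suppose that $0\leq\ell_i\leq b$ for all $i$, and take $H=\R^n$. Following \cite{ZD}, let $Y_i\sim\mathrm{Poisson}(s+\ell_i(\theta))$ independently. To draw $Y$, take a Poisson batch of size $n(s+b)$ and keep each copy of $i$ with probability $(s+\ell_i(\theta))/(s+b)$.

With $v$-weighted batches, the means of the $Y_i$ are multiplied by $1+v_i$. If also $\theta\sim\pi_v$, the exponential factors cancel, and the law of $\theta$ given $Y$ is proportional to
\[
p(d\theta)\prod_i\bigl(s+\ell_i(\theta)\bigr)^{Y_i}.
\]
This law does not depend on $v$ and involves only the points that were kept. So $Q_s$ is a subsampling chain satisfying Assumption \ref{AsExact}.

We estimate $\pi(f)$ by averaging $\E[f(\theta)\mid Y_t]$ along the run, which needs no further data. Let $\V^*_s(f)$ be the asymptotic variance per epoch of this average. The covariance of its terms at lag $t$ is $\Cov_\pi(f,Q_s^{|t|+1}f)\geq0$, as in \cite{LWK}. Therefore
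\begin{equation}\label{EqRB}
\V_s^*(f)\leq2(s+b)\sum_{t\geq1}\Cov_\pi(f,Q_s^tf).
\end{equation}

\paragraph{The Gaussian sampler $P_s$.} For any $\ell$ and $H$, let $Y$ be the orthogonal projection onto $H$ of $\ell(\theta)+\sqrt s\,W$, where $W$ is standard Gaussian. This is the proximal sampler of \cite{LST}, run on the vector of log-likelihoods.

\medskip
The next lemma links both samplers to the form $\En_s$. Define
\[
g_v(Y)=e^{-s\sum_iv_i}\prod_i(1+v_i)^{Y_i}\quad\text{(Poisson)},\qquad g_v(Y)=e^{v\cdot Y-s|v|^2/2}\quad\text{(Gaussian)}.
\]

\begin{lemma}\label{LemChannel}
Let $G=\sum_jc_je^{v_j\cdot\ell}$ be a test function and let $g=\sum_jc_jg_{v_j}$. Then
\[
\E[g(Y)\mid\theta]=G(\theta),\qquad \E[\Var(g(Y)\mid\theta)]\geq s\,\En_s(G),
\]
with equality in the Gaussian case. If $\pi(e^{2v\cdot\ell})<\infty$ on a neighborhood of $0$ in $H$, then the $g_v$ with $v$ in this neighborhood span a dense subspace of $L^2(Y)$.
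\end{lemma}

\begin{proof}
The Poisson and Gaussian generating functions give
\[
\E[g_v(Y)\mid\theta]=e^{v\cdot\ell(\theta)},\qquad \E[g_v(Y)g_w(Y)\mid\theta]=e^{(v+w)\cdot\ell(\theta)}\,e^{\sum_i\tau_iv_iw_i},
\]
where $\tau_i=s+\ell_i(\theta)\geq s$ in the Poisson case and $\tau_i=s$ in the Gaussian case. Expanding the last factor over multi-indices $\alpha$,
\[
\Var(g(Y)\mid\theta)=\sum_{\alpha\neq0}\frac{\tau^\alpha}{\alpha!}\Bigl(\sum_jc_jv_j^\alpha e^{v_j\cdot\ell(\theta)}\Bigr)^2.
\]
This is nondecreasing in each $\tau_i$, and its $\pi$-mean is $s\En_s(G)$ when every $\tau_i=s$.

The functions $g_v$ are positive multiples of $e^{x\cdot Y}$, where $x$ ranges over a neighborhood of $0$ in $H$. If $h\in L^2(Y)$ is orthogonal to all of them, then the signed measure $h(y)\,\mathbb P(Y\in dy)$ on $H$ has a Laplace transform that vanishes near $0$. Hence $h=0$.
\end{proof}

\subsection{Proof of Main Result: Exact Chains}

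Recall that $s$ is any number satisfying \eqref{EqS}.

\begin{thm}\label{ThmOpt}
Suppose that $0\leq\ell_i\leq b$ for all $i$. Consider any subsampling chain with Poisson batches that satisfies Assumption \ref{AsExact} with $H=\R^n$. For every $f\in L^2(\pi)$ and every estimator $\hat f$ of $f$,
\[
\V(\hat f)\;\geq\;s\sum_{t\geq1}\Cov_\pi(f,Q_s^tf)\;\geq\;\frac{s}{2(s+b)}\,\V_s^*(f).
\]
In particular, if $s=\max\{b,(m+2M)/n\}$, then $\V_s^*(f)\leq4\,\V(\hat f)$.
\end{thm}

\begin{thm}\label{ThmGen}
Let $\ell$ be arbitrary. Consider any subsampling chain, with either kind of batch, that satisfies Assumption \ref{AsExact} for a subspace $H$. For every $f\in L^2(\pi)$ and every estimator $\hat f$ of $f$,
\[
\V(\hat f)\;\geq\;s\sum_{t\geq1}\Cov_\pi(f,P_s^tf).
\]
\end{thm}

\begin{proof}[Proof of Theorems \ref{ThmOpt} and \ref{ThmGen}]
Let $P$ denote $Q_s$ or $P_s$, and let $Y$ be the corresponding observation. We may assume that $\pi(f)=0$ and $\V(\hat f)<\infty$.

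We first treat a test function $G$ with all $v_j\in\mathcal N$. Apply Lemma \ref{LemSector} with $\rho=\Pi$ and $S_j=R_{v_j}$. Assumption \ref{AsExact} says that $T_vR_v=R_v$, so $\eta=0$. Since $\hat f$ is an estimator,
\[
\Cov_\Pi(\hat f,\hat G)=\sum_jc_jZ_{v_j}\pi_{v_j}(f)=\Cov_\pi(f,G).
\]
With Lemma \ref{LemInfo}, this gives
\begin{equation}\label{EqExact}
\Cov_\pi(f,G)^2\leq\V_\lambda(\hat f)\,B_\lambda(G).
\end{equation}

We next pass to functions of $Y$. Letting $\lambda\downarrow0$ and applying Lemma \ref{LemChannel},
\begin{equation}\label{EqVariational}
s\,\Cov\bigl(f(\theta),g(Y)\bigr)^2\leq\V(\hat f)\;\E[\Var(g(Y)\mid\theta)]
\end{equation}
for a dense set of $g\in L^2(Y)$. Both sides are continuous in $g$, so \eqref{EqVariational} holds for all $g\in L^2(Y)$.

Finally, take $\phi=\sum_{t=0}^{N-1}P^tf$ and $g(Y)=\E[\phi(\theta)\mid Y]$. With inner products in $L^2(\pi)$, the covariance in \eqref{EqVariational} is
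\[
\sigma_N=\langle f,P\phi\rangle=\sum_{t=1}^N\langle f,P^tf\rangle.
\]
Because $P$ is positive semidefinite,
\[
\E[\Var(g(Y)\mid\theta)]=\langle\phi,(P-P^2)\phi\rangle=\sigma_N-\langle\phi,P^{N+1}f\rangle\leq\sigma_N.
\]
Thus $s\sigma_N\leq\V(\hat f)$, and we let $N\to\infty$. The second inequality of Theorem \ref{ThmOpt} is \eqref{EqRB}.
\end{proof}

\begin{remark}[Relaxation Times]
Suppose that $K^T$ has norm at most $\frac12$ on the mean-zero functions in $L^2(\Pi)$. Summing covariances gives $\V(f)\leq4\delta T\Var_\pi(f)$. Let $\gamma$ be the spectral gap of $Q_s$ or $P_s$, according to which theorem applies. Taking the supremum over $f$ yields
\[
mT\geq\frac{ns}{4}\Bigl(\frac1\gamma-1\Bigr).
\]
For an unrestricted nonreversible lift, the corresponding bound is only of order $\gamma^{-1/2}$ \cite{CLP}.
\end{remark}

\begin{remark}[Exponential Families]
Take an exponential family with natural parameter $\theta$, as in \cite{PSZ}, and let $H=\mathbf 1^\perp$. Suppose that the empirical covariance $\hat C$ of the sufficient statistic is nonsingular. Then $Y$ is equivalent to $\theta+N(0,s(n\hat C)^{-1})$, and $P_s$ is the usual full-data proximal sampler. With $s=1$, Theorem \ref{ThmGen} says that an epoch of any exact chain with $m+2M\leq n$ is worth at most two steps of this sampler, when the latter averages $\E[f(\theta)\mid Y_t]$. This holds in every dimension and for multimodal priors.
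\end{remark}

\begin{remark}[Can the Constant in \eqref{EqVariational} Be Improved?]
It cannot. Take $n=1$, $\Theta=[0,\infty)$, a flat prior and $\ell_1(\theta)=-\theta$. Let each step last time $\delta$, spread its Poisson accesses uniformly over this time, and let $\theta$ be the time since the last access. With weight $1+v$, the invariant law is $\mathrm{Exp}(1+v)=\pi_v$. The autocovariance of $\theta$ is $e^{-\delta|t|}$, so $\V(\theta)=\delta\coth(\delta/2)$. The Gaussian case of \eqref{EqVariational}, with $s=\delta$ and $g(Y)=Y^2$, gives $\V(\theta)\geq8/(4+\delta)$. Both expressions tend to $2$ as $\delta\to0$.
\end{remark}

\subsection{Proof of Main Result: Biased Chains}

Inequality \eqref{EqExact} survives a small bias. The error term does not grow with $n$, the dimension, or the number of steps in an epoch.

\begin{thm}\label{ThmApprox}
Consider a subsampling chain satisfying Assumption \ref{AsApprox}, and let $s\leq1$ satisfy \eqref{EqS}. Let $G$ be a test function with $|v_j|\leq\frac12$, $\pi(e^{4v_j\cdot\ell})\leq A$ and $\sum_j|c_j|\leq A$. Then for every measurable $f:\Theta\to[-1,1]$ and every $\lambda>0$,
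\[
\V_\lambda(f)\,B_\lambda(G)\geq\Cov_\pi(f,G)^2-C\epsilon^{1/4},
\]
where $C$ depends only on $A$ and $\lambda$.
\end{thm}

\begin{proof}
Write $\rho=\rho_0$, and take all $L^q$ norms with respect to $\rho$. The constant $C$ may change from line to line.

We first build an approximate fixed point of $T_v$ for $v=v_j$. For both kinds of batch,
\[
\E[\Lambda_v(E_1)^4]\leq\exp\Bigl(\delta\sum_i\bigl((1+v_i)^4-1-4v_i\bigr)\Bigr)\leq e^{3\delta}.
\]
The same bound for $E_0$ shows that $\Pi(R_v^4)\leq C$. Fix a nonnegative version of $R_v$ and let $S=\min(R_v,\epsilon^{-1/4})$. Then $\|S\|_4\leq C$. The signed measure
\[
S\rho-Z_v\rho_v=S(\rho-\Pi)-(R_v-S)\Pi+Z_v(\Pi_v-\rho_v)
\]
has total variation at most $C\epsilon^{3/4}$, since this is true of each term.

The kernel $K_v$ fixes $\rho_v$ and contracts total variation. Hence $\|T_v^tS-S\|_1\leq C\epsilon^{3/4}$ for all $t$. By Jensen's inequality, $\|T_v^tS\|_4^4\leq e^{3\delta t}\|S\|_4^4\leq C$ for $t\leq N=\lceil1/\delta\rceil$. The inequality $\|h\|_2\leq\|h\|_1^{1/3}\|h\|_4^{2/3}$ now gives $\|T_v^tS-S\|_2\leq C\epsilon^{1/4}$ for $t\leq N$. So $S_j=N^{-1}\sum_{t=0}^{N-1}T_v^tS$ satisfies
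\begin{equation}\label{EqFixed}
\|S_j-S\|_2\leq C\epsilon^{1/4},\qquad\|T_vS_j-S_j\|_2=\frac{\|T_v^NS-S\|_2}{N}\leq C\delta\epsilon^{1/4}.
\end{equation}

We next apply Lemma \ref{LemSector} to these $S_j$. By \eqref{EqFixed}, its last term is at most $C\epsilon^{1/4}$. The moments
\[
\rho(S_jS_l),\quad\rho(fS_j),\quad\rho(S_j),\quad\rho(f)
\]
change by at most $C\epsilon^{1/4}$ when $(\rho,S_j)$ is replaced by $(\Pi,R_{v_j})$. To see this, pass from $S_j$ to $S$ using \eqref{EqFixed}, from $\rho$ to $\Pi$ using $S\leq\epsilon^{-1/4}$, and from $S$ to $R_v$ using $\Pi((R_v-S)^2)\leq C\epsilon^{1/2}$. Also,
\[
\delta^{-1}\E[D^2]=\sum_{j,l}c_jc_l\,\rho(S_jS_l)\,\frac{\chi_m(v_j\cdot v_l)-1}{\delta},
\]
and the last factor is at most $1$ in absolute value. Lemma \ref{LemInfo}, which does not use exactness, therefore gives
\[
|\Cov_\pi(f,G)|\leq\V_\lambda(f)^{1/2}\bigl(B_\lambda(G)+C\epsilon^{1/4}\bigr)^{1/2}+C\epsilon^{1/4}.
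\]
Since $|\Cov_\pi(f,G)|\leq C$ and $\V_\lambda(f)\leq1+2/\lambda$, rearranging and squaring completes the proof.
\end{proof}

\subsection{Application: Superlinear Cost for Model Choice}\label{SecChoice}

Fix $k\geq3$ and consider the exponential family
\[
p(x\mid\theta)=\prod_{j=1}^{2k}\frac{e^{\theta_jx_j}}{2\cosh\theta_j},\qquad x\in\{-1,1\}^{2k}.
\]
We compare the submodels $\Theta_1=\R^k\times\{0\}$ and $\Theta_2=\{0\}\times\R^k$. The prior is the equal mixture of the standard Gaussian measures on these two planes. Let $f=1$ on $\Theta_1$ and $f=-1$ elsewhere, so that $\pi(f)$ determines the Bayes factor.

Let $\zeta=\sqrt n\,\bar X$ and $\hat C=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^{\top}$. Fix $\zeta_0>0$, and call a dataset \textit{typical} if $|\zeta|\leq\zeta_0$ and $\|\hat C-I\|\leq n^{-1/4}$. For data drawn at $\theta=0$, this has limiting probability arbitrarily close to $1$ when $\zeta_0$ is large.

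\begin{thm}\label{ThmChoice}
There are constants $c,C,n_0>0$, depending only on $k$ and $\zeta_0$, such that the following hold for typical datasets of size $n\geq n_0$.
\begin{enumerate}
\item[(a)] Every subsampling chain that satisfies Assumption \ref{AsExact} with $H=\mathbf 1^\perp$ and has $m+2M\leq cn$ obeys
\[
\V(f)\geq c\Bigl(\frac{n}{m+2M}\Bigr)^{k/2-1}.
\]
\item[(b)] For each $1\leq m\leq n$, there is a reversible chain with Poisson batches and $M=0$ that satisfies Assumption \ref{AsExact} with $H=\R^n$ and has $\V(f)\leq C(n/m)^{k/2-1}$. There is also a full-data Metropolis chain with spectral gap at least $c$.
\item[(c)] Let $n\to\infty$ along typical datasets. Consider stationary chains that satisfy Assumption \ref{AsApprox} with $H=\mathbf 1^\perp$, $\epsilon\to0$ and $m+M=o(n)$. For every fixed $T$,
\[
\max_{0\leq t\leq Tn/m}\mathbb P\bigl[f(\theta_t)\neq f(\theta_0)\bigr]\to0.
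\]
\end{enumerate}
\end{thm}

The number of data accesses per effective sample is $n\V(f)/\Var_\pi(f)$. By (a) and (b), its optimal order among exact chains with $M=O(m)$ is $n(n/m)^{k/2-1}$, for $m$ up to a small multiple of $n$. By (c), allowing a vanishing bias does not restore linear cost.

\begin{proof}
We work with $\vartheta=\sqrt n\,\theta$. Its posterior density, with respect to Lebesgue measure on the two planes, is
\[
\pi(\vartheta)\propto\exp\Bigl(\zeta\cdot\vartheta-n\sum_j\log\cosh(\vartheta_j/\sqrt n)-\frac{|\vartheta|^2}{2n}\Bigr).
\]
The convex functions $n\log\cosh(x/\sqrt n)$ converge to $x^2/2$, so they exceed $(\zeta_0+1)|x|-C$ for large $n$. It follows that
\begin{equation}\label{EqDensity}
c\,\mathbf 1_{\{|\vartheta|\leq2\}}\leq\pi(\vartheta)\leq Ce^{-|\vartheta|},\qquad\Var_\pi(f)\geq c.
\end{equation}
For $\xi\in\R^{2k}$, define $v(\xi)\in\mathbf 1^\perp$ by $v(\xi)_i=n^{-1/2}\xi^\top\hat C^{-1}(X_i-\bar X)$. Then
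\begin{equation}\label{EqXi}
v(\xi)\cdot\ell(\theta)=\xi\cdot\vartheta,\qquad v(\xi)\cdot v(\xi')=\xi^\top\hat C^{-1}\xi'.
\end{equation}
Both assumptions pass to subspaces, so we may replace $H$ by $\{v(\xi):\xi\in\R^{2k}\}$. The Gaussian observation is then equivalent to $Y=\vartheta+\sqrt s\,\hat C^{-1/2}W$, with $W$ standard Gaussian in $\R^{2k}$.

For (a), take $s=(m+2M)/n$. Let $g(Y)=1$ if $Y$ is closer to $\Theta_1$ than to $\Theta_2$, and $g(Y)=-1$ otherwise. The point $\vartheta$ is at distance $|\vartheta|/\sqrt2$ from the boundary between these regions, and $\hat C\succeq I/2$. So $g(Y)\neq f(\theta)$ forces $|\vartheta|\leq2\sqrt s\,|W|$. By \eqref{EqDensity},
\begin{equation}\label{EqDecode}
\E[\Var(g(Y)\mid\theta)]\leq\E\bigl[(g(Y)-f(\theta))^2\bigr]\leq Cs^{k/2}.
\end{equation}
For small $s$ this also gives $\Cov(f(\theta),g(Y))\geq c$. Inequality \eqref{EqVariational} now yields $\V(f)\geq cs^{1-k/2}$.

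Part (b) is proved in Appendix \ref{AppUpper}.

For (c), we may pass to a subsequence along which $\zeta$ converges to some $\zeta_\infty$. Then $\pi$ converges to $\pi_\infty\propto e^{\zeta_\infty\cdot\vartheta-|\vartheta|^2/2}$ on the two planes. Fix a small $s>0$. Bound \eqref{EqDecode} holds under $\pi_\infty$ with $Y=\vartheta+\sqrt s\,W$. By the density statement of Lemma \ref{LemChannel}, it still holds, with a larger $C$, for some finite sum
\[
g(Y)=\sum_jc_je^{\xi_j\cdot Y-s|\xi_j|^2/2},\qquad|\xi_j|\leq\tfrac18.
\]
Under $\pi_\infty$, the function $G=\sum_jc_je^{\xi_j\cdot\vartheta}$ therefore satisfies
\[
\En_s(G)\leq Cs^{k/2-1},\qquad\pi_\infty\bigl((G-f)^2\bigr)\leq Cs^{k/2}.
\]

For finite $n$, use the test function with the same $c_j$ and with $v_j=v(\xi_j)$. By \eqref{EqDensity} and \eqref{EqXi}, it meets the hypotheses of Theorem \ref{ThmApprox} with $A$ independent of $n$. By dominated convergence, $B_1(G)$ and $\Cov_\pi(f,G)$ tend to their values under $\pi_\infty$. Applying that theorem, and letting first $n\to\infty$ and then $s\to0$, we find
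\[
\liminf_n\V_1(f)\geq2\Var_{\pi_\infty}(f).
\]
On the other hand, with $d(t)=\mathbb P[f(\theta_t)\neq f(\theta_0)]$,
\[
\V_1(f)=\delta\coth(\delta/2)\Var_{\rho_0}(f)-4\delta\sum_{t\geq1}e^{-\delta t}d(t).
\]
The first term tends to $2\Var_{\pi_\infty}(f)$, so $\delta\sum_te^{-\delta t}d(t)\to0$. Stationarity gives $d(t)\leq d(j)+d(t+j)$. Averaging over $1\leq j\leq1/\delta$ proves (c).
\end{proof}

\begin{remark}[Why Are Many Perturbations Needed?]
One infinitesimal perturbation corresponds to a linear $g$ in \eqref{EqVariational}. It gives $\V(f)\geq\Cov_\pi(f,v\cdot\ell)^2/|v|^2$, whose supremum over $v\in\mathbf 1^\perp$ is the infinitesimal jackknife variance of \cite{GB}. In the present example this is $O(1)$, so it proves only linear cost. The bottleneck between the two models is seen only by nonlinear test functions.
\end{remark}

\section{Discussion}

For bounded models, the Poisson Gibbs sampler attains the best variance per data access that exact subsampling chains can offer, up to a factor of $4$. We close with three limits of this conclusion.

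\begin{enumerate}
\item \textbf{Computation Between Accesses:} As in \cite{JPS}, we count only data accesses. The sampler $Q_s$ draws $\theta$ given $Y$ exactly, which may be expensive, and momentum may well help with that inner problem. It also uses batches of size $n(s+b)$, so it subsamples heavily only when $b$ is small. We do not know an optimal sampler for unbounded models, where Theorem \ref{ThmGen} supplies only the lower bound.

\item \textbf{Large Batches and Long Memories:} Each step is charged for its whole batch, and the bounds weaken as $m+2M$ grows. Theorem \ref{ThmChoice} shows that the dependence on $m$ is real. In that example, an exact sampler with linear cost must be able to read, or to remember, a constant fraction of the data at once. Finding the best way to vary the batch size with the state is a separate problem.

\item \textbf{Dependent Batches:} Random reshuffling, and control variates that are refreshed by full passes through the data, fall outside our framework. Extending Lemma \ref{LemSector} to them would require a different way to perturb the target through the driving randomness.
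\end{enumerate}

\appendix

\section{Verifying Assumption \ref{AsExact}}\label{AppCarlson}

Consider an update rule that sees the data only through the values in a Poisson batch. Hold its tuning constants and its sampling rate per data point fixed. Running it on the dataset in which $X_i$ appears $1+v_i$ times gives exactly the kernel $K_v$. So a rule that is exact for every dataset satisfies $\Pi_vK_v=\Pi_v$ for all $v\in\{0,1,2,\ldots\}^n$. This already implies the assumption.

\begin{lemma}
Suppose that the batches are Poisson with $m+M\leq3n$, the prior is proper, and each $\ell_i$ is bounded above. If $\Pi_vK_v=\Pi_v$ for all $v\in\{0,1,2,\ldots\}^n$, then the same holds for all $v\in(-1,\infty)^n$, and Assumption \ref{AsExact} holds with $H=\R^n$. For bounded $f$ and $\hat f$, the identity $\Pi_v(\hat f)=\pi_v(f)$ extends in the same way.
\end{lemma}

\begin{proof}
Subtract constants so that $\ell_i\leq0$. For bounded measurable $u$ and complex $v$ with $\operatorname{Re}v_i>-1$, let
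\[
\Phi(v)=\int e^{(\mathbf 1+v)\cdot\ell(\theta)}\,\E\bigl[\Lambda_v(E_0)\Lambda_v(E_1)\bigl(u(z_1)-u(z_0)\bigr)\mid\theta_0=\theta\bigr]\,p(d\theta).
\]
For real $v$, this is a positive multiple of $\Pi_vK_v(u)-\Pi_v(u)$. We have $|e^{(\mathbf 1+v)\cdot\ell}|\leq1$ and
\[
\E|\Lambda_v(E_0)\Lambda_v(E_1)|=\exp\Bigl(\frac{m+M}n\sum_i\bigl(|1+v_i|-1-\operatorname{Re}v_i\bigr)\Bigr)\leq e^{3\sum_i|\operatorname{Im}v_i|}.
\]
The integrand is locally dominated, so $\Phi$ is holomorphic, and $|\Phi(v)|\leq2\|u\|_\infty e^{3\sum_i|v_i|}$.

By Carlson's theorem \cite[\S5.8]{Tit}, a function that is holomorphic and $O(e^{3|x|})$ on $\operatorname{Re}x\geq0$, and zero at $x=0,1,2,\ldots$, is identically zero. Applying this in one coordinate at a time gives $\Phi\equiv0$. The moment condition holds whenever all $v_i>-\frac12$. For the last claim, replace $u(z_1)-u(z_0)$ by $\hat f(z_0)-f(\theta_0)$.
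\end{proof}

\section{Verifying the Upper Bound in Theorem \ref{ThmChoice}}\label{AppUpper}

We use the coordinate $\vartheta$ of Section \ref{SecChoice}. Let $h=c_0\sqrt{m/n}$ with $c_0=(8\sqrt{2k})^{-1}$, and let $B^j_t$ be the ball of radius $t$ about $0$ in $\Theta_j$.

\paragraph{The chain.} With probability $\frac12$, propose a uniform point within distance $h$ in the current plane. Otherwise, propose a uniform point of $B_h^{3-j}$ if $\vartheta\in B_h^j$, and stay put if $|\vartheta|>h$. This proposal is symmetric. Each $\ell_i$ is $2\sqrt{2k}$-Lipschitz in $\theta$, so a proposed point $\theta'$ has $\Delta_i=\ell_i(\theta')-\ell_i(\theta)$ with $|\Delta_i|\leq\sqrt m/(2n)$.

We use the acceptance step of \cite{ZCD}. Let $a=m/(2n)$. Thin a Poisson batch of size $m$ to obtain $Y_i\sim\mathrm{Poisson}(a-\Delta_i/2)$, and accept with probability
\[
\min\Bigl\{1,\ \frac{p(\theta')}{p(\theta)}\prod_i\Bigl(\frac{a+\Delta_i/2}{a-\Delta_i/2}\Bigr)^{Y_i}\Bigr\}.
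\]
With weights $1+v_i$, let $\mu$ and $\mu'$ be the laws of $Y$ for the move and for its reverse. The ratio above equals $\pi_v(\theta')\mu'(Y)/(\pi_v(\theta)\mu(Y))$. Hence $K_v$ is reversible for $\pi_v$, and Assumption \ref{AsExact} holds with $H=\R^n$.

At $v=0$,
\[
\sum_y\min(\mu(y),\mu'(y))\geq\frac12\Bigl(\sum_y\sqrt{\mu(y)\mu'(y)}\Bigr)^2\geq\frac12e^{-\sum_i\Delta_i^2/(2a)}\geq\frac1{2e}.
\]
So the Dirichlet form of $K$ is at least $1/(2e)$ times the Dirichlet form $\mathcal D$ of full-data Metropolis with the same proposal.

\paragraph{The spectral gap.} We claim that, for every $h\in(0,1]$ and $u\in L^2(\pi)$,
\begin{equation}\label{EqGap}
\Var_\pi(u)\leq Ch^{-k}\mathcal D(u).
\end{equation}

We use the following standard conductance bound. Take a log-concave target on $\R^k$ whose covariance has trace at most $t^2$, with $t\geq h$. Suppose that Metropolis with uniform proposals of radius $h$ accepts with probability at least $\alpha$ from every point of the support. Then its spectral gap is at least $c(k,\alpha)(h/t)^2$. Indeed, the kernels started from two points at distance at most $c(k)\alpha h$ overlap by at least $\alpha/2$, and the isoperimetric constant is at least $c/t$ \cite{KLS}. See \cite{ALPW} for the passage from these two facts to the gap.

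On each plane, $\log\pi$ is concave with Hessian bounded by $2$, so we may take $\alpha=1/(2e)$. With \eqref{EqDensity}, the conductance bound gives
\begin{equation}\label{EqPlane}
\Var_{\pi(\cdot\mid\Theta_j)}(u)\leq Ch^{-2}\mathcal D(u).
\end{equation}
Let $u_t^j$ be the Lebesgue average of $u$ over $B_t^j$. For $h\leq t\leq1$, apply the conductance bound to the uniform law on $B^j_{2t}$, where $\pi\geq c$. This gives
\[
|u_t^j-u_{2t}^j|^2\leq C(t/h)^2\,t^{-k}\,\mathcal D(u).
\]
We sum the square roots over $t=h,2h,4h,\ldots$, stopping when $2t\in(1,2]$. Since $k>2$, the sum is at most $Ch^{-k/2}\mathcal D(u)^{1/2}$. By \eqref{EqDensity} and \eqref{EqPlane}, the last average is within $Ch^{-1}\mathcal D(u)^{1/2}$ of $\pi(u\mid\Theta_j)$. Hence
\[
|u_h^j-\pi(u\mid\Theta_j)|^2\leq Ch^{-k}\mathcal D(u).
\]
The moves between the planes give $|u_h^1-u_h^2|^2\leq Ch^{-k}\mathcal D(u)$ by Jensen's inequality. The last two bounds control the difference between the means of $u$ on the two planes. Together with \eqref{EqPlane}, they prove \eqref{EqGap}.

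Thus $K$ has spectral gap at least $ch^k$, and $\V(f)\leq C\delta h^{-k}\leq C(n/m)^{k/2-1}$. Taking $h=1$ in \eqref{EqGap} proves the statement about full-data Metropolis. \qed

\end{document}
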